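# Spreading energy-constrained mobile agents: stopping inside edges beats the factor 2 for the average distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $k$ mobile agents in a connected edge-weighted graph, each with its own bound on the distance it may travel. The goal is to maximize their average pairwise distance. If the agents must end on nodes, this is a case of max-sum dispersion, for which the ratio 2 has long been the barrier.

We show that if the agents may also stop inside edges, there is a deterministic polynomial-time $(\frac95+\varepsilon)$-approximation for every fixed $\varepsilon>0$. Assuming that 3SAT with $m$ clauses cannot be decided in time $2^{O(m^{4/5})}$, both constants are optimal: the approximation threshold is $2$ for node stops and $\frac95$ for arbitrary stops. Both scenarios have quasi-polynomial-time approximation schemes. For the opposite task of minimizing the diameter, we prove that additive error $(2-\varepsilon)$ times the largest budget is NP-hard to achieve for every fixed $\varepsilon>0$, even with arbitrary stops. This closes a gap left by Bärtschi et al.

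*Keywords:* mobile agents, energy budgets, spreading, max-sum dispersion, continuous location, approximation threshold

## 1. Introduction

A team of robots often has to move apart, for instance to take measurements in dissimilar places or to limit the damage done by a local accident. With small batteries, each robot can reach only part of the environment. The task is then to spread the team as well as these limits permit.

Bärtschi, Bampas, Chalopin, Das, Karousatou and Mihalák [1] studied the opposite task, *near-gathering*, and proposed *spreading* for future work. They considered two scenarios: agents either end on nodes or may stop anywhere along an edge. Their results were identical in the two scenarios except for one lower bound, and they asked whether this exception reflects a real algorithmic advantage. We show that it does not improve the constant in question. For spreading, however, stopping inside edges does give an advantage, which we determine exactly under a complexity assumption.

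**Spreading.** A central planner knows the graph, the starting positions and the budgets, and assigns an end position to each agent. Several agents may share a position. Of the three spreading objectives suggested in [1], we treat the average distance.

**Our Model.** Let $G=(V,E,\omega)$ be a connected undirected graph with positive rational edge lengths. An edge $e$ is a continuous segment of length $\omega(e)$. A *point* is a node or a position inside an edge, and $d$ is the shortest-path distance between points. Agent $i$ starts at a node $p_i$ and has a rational budget $b_i>0$. It can *reach* the points $x$ with $d(p_i,x)\le b_i$.

**Definition 1 (MaxSum Spreading).**

*Instance:* $\langle G,k,(p_i)_{i\le k},(b_i)_{i\le k}\rangle$ with $k\ge2$.

*Feasible solution:* A configuration $\mathbf C=(c_1,\dots,c_k)$ in which agent $i$ can reach $c_i$. With *node stops*, each $c_i$ must be a node. With *arbitrary stops*, it may be any point.

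*Goal:* Maximize $\mathit{Avg}(\mathbf C)=\frac1{k^2}\sum_{i,j}d(c_i,c_j)$.

We denote the optimum by OPT. A $\rho$-approximation returns a value of at least $\mathrm{OPT}/\rho$. Our lower bounds for MaxSum use the following hypothesis.

**Assumption 1.** *No deterministic algorithm decides 3SAT formulas with $m$ clauses in time $2^{O(m^{4/5})}$.*

This asks for much less than the Exponential Time Hypothesis, which we do not use. See [19] for subexponential hypotheses that take its place.

**Related Work.** Energy-constrained agents have been studied for communication [2] and delivery [3]. Demaine et al. [4] minimize the movement needed to attain a prescribed property. In [1] the budgets are hard constraints, and the radius, diameter or average distance of the final configuration is minimized.

Selecting points of a finite metric with maximum total distance is known as max-sum dispersion. Ravi et al. [5] gave a 4-approximation, and Hassin et al. [6] a 2-approximation. Local search attains $2+\varepsilon$ under a matroid constraint [7, 8], and the factor 2 is optimal if planted cliques are hard to find [8]. After discretization, these algorithms apply to both of our scenarios. To our knowledge, no better ratio was known for either. Approximation schemes exist for distances of negative type [9], but general graph metrics lack this property.

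Dispersion along continuous edges, without individual budgets, was studied by Tamir [10] and by Grigoriev et al. [11]. Maximizing the *minimum* distance between representatives of given sets has been considered in the plane [12] and, recently, in general metrics [13, 14].

We use several known ideas. The comparison of a sum of distances with a matching comes from [6], exhaustive sampling from [15], and distance-weighted sampling from [16]. Our lower bounds for MaxSum start from Manurangsi's reduction for dense subgraphs [18].

**Our Contribution and Paper Organization.** Section 2 develops a linear program and records that, under Assumption 1, the threshold for node stops is 2. Sections 3 and 4 contain the main result, which concerns arbitrary stops:

- For every fixed $\varepsilon>0$, MaxSum has a polynomial-time $(\frac95+\varepsilon)$-approximation, with arbitrary individual budgets (Theorem 2).
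- Under Assumption 1, no constant ratio below $\frac95$ is possible in polynomial time, even with unit edges and equal budgets (Theorem 3).

Section 4 also gives a quasi-polynomial-time approximation scheme. Thus the lower bounds cannot be upgraded to NP-hardness unless NP has quasi-polynomial-time algorithms. In Section 5 we raise the additive hardness of near-gathering with arbitrary stops from the constant $\frac43$ of [1] to the optimal constant 2.

## 2. Preliminaries and Spreading with Node Stops

**Preliminaries.** We write $t^+=\max(t,0)$, and $\mathbb E_l$ for the uniform average over $l\in\{1,\dots,k\}$. For finitely supported nonnegative measures on points, let
$$D(\mu,\nu)=\sum_{x,y}\mu(x)\nu(y)\,d(x,y).$$
We identify a point with the unit mass on it.

**Definition 2 (Plans).** *A plan assigns to every agent $i$ a finitely supported probability distribution $\mu_i$ on its feasible end positions. As a measure, the plan is $\mu=\frac1k\sum_i\mu_i$.*

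A configuration is a special plan, and $\mathit{Avg}(\mathbf C)=D(\mathbf C,\mathbf C)$. A convex combination of plans is a plan.

**Lemma 1.** *For fixed rational $\eta\in(0,1)$, one can compute in polynomial time sets $X_i$ of feasible end positions such that some configuration in $X_1\times\dots\times X_k$ has value at least $(1-\eta)\mathrm{OPT}$. For node stops there is no loss.*

*Proof.* For node stops, take all reachable nodes.

For arbitrary stops, first lower $b_i$, if necessary, to the largest distance from $p_i$ to a point. That distance is the maximum of $\frac12(d(p_i,u)+d(p_i,v)+\omega(e))$ over the edges $e=\{u,v\}$. The reachable sets do not change, and some point $x$ now has $d(p_i,x)=b_i$. For $j\ne i$, one of $p_i$ and $x$ is at distance at least $b_i/2$ from $p_j$. Hence $\mathrm{OPT}\ge b_i/k^2$.

Put $\delta_i=\eta b_i/(2k^2)$. Let $X_i$ contain the reachable points whose offset from an endpoint of their edge is a multiple of $\delta_i$ in $[0,b_i]$. An agent that backs up along its shortest path meets $X_i$ within distance $\delta_i\le\eta\,\mathrm{OPT}/2$. If all agents do so, each pairwise distance changes by at most $\eta\,\mathrm{OPT}$. □

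**Lemma 2.** *Given a plan $\mu$, one can compute in polynomial time a configuration with $c_i$ in the support of $\mu_i$ and value at least $\frac{k-1}{k+1}D(\mu,\mu)$.*

*Proof.* Drawing the positions independently gives an expected sum of distances $W=\sum_{i\ne j}D(\mu_i,\mu_j)$. By the triangle inequality, $D(\mu_i,\mu_i)\le2D(\mu_i,\mu_j)$. Averaging over $j\neq i$ and summing over $i$ gives $\sum_iD(\mu_i,\mu_i)\le 2W/(k-1)$. Thus $k^2D(\mu,\mu)\le\frac{k+1}{k-1}W$. Fix the positions one at a time without decreasing the conditional expectation. □

**The reference solution.** Let $X=\bigcup_iX_i$. For the analysis, fix a best configuration $\mathbf O=(o_1,\dots,o_k)$ in $X_1\times\dots\times X_k$, and put
$$f(x)=D(x,\mathbf O),\qquad F_j=f(o_j),\qquad A=\mathit{Avg}(\mathbf O)=\mathbb E_jF_j .$$
The triangle inequality gives
$$|f(x)-f(y)|\le d(x,y)\le f(x)+f(y).\tag{1}$$
Let $M$ be a median of $F_1,\dots,F_k$, and define
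$$U=\mathbb E_j(F_j-M)^+,\qquad L=\mathbb E_j(M-F_j)^+,\qquad H=U+L .$$
Then $M=A-U+L$. The quantity $H$ measures how unevenly the agents contribute to $A$.

The next lemma strengthens the usual guarantee $A/2$ in two ways. It gains $H/2$, and it preserves a linear term in full.

**Lemma 3.** *Let $\sigma$ be a given plan or the zero measure. Without knowing $\mathbf O$, one can compute in polynomial time a plan $\mu$ on the sets $X_i$ with*
$$D(\mu,\mu)+D(\mu,\sigma)\ \ge\ \tfrac12(A+H)+D(\mathbf O,\sigma).$$

*Proof.* We solve a linear program with the following variables:

- a plan $\mu$ on the sets $X_i$;
- probability distributions $\alpha,\beta$ on $X$ with $\alpha+\beta=2\mu$;
- probability distributions $\pi,\pi'$ on $X\times X$ with marginals $(\alpha,\alpha)$ and $(\alpha,\beta)$, respectively.

Writing $\pi(d)$ for the expected distance under $\pi$, we maximize
$$\tfrac14\big(\pi(d)+\pi'(d)\big)+D(\mu,\sigma).$$

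For every point $x$, the triangle inequality gives
$$\pi(d)\le2D(x,\alpha),\qquad \pi'(d)\le D(x,\alpha)+D(x,\beta)=2D(x,\mu).$$
Average the first inequality over $x\sim\mu$ and the second over $x\sim\beta$. Their sum is $\pi(d)+\pi'(d)\le2D(\mu,\alpha+\beta)=4D(\mu,\mu)$. So the objective value of any solution is at most $D(\mu,\mu)+D(\mu,\sigma)$.

It remains to exhibit a good solution. Since $M$ is a median, there are $\tau_j\in[0,1]$ of average $\frac12$ with $\tau_j=1$ if $F_j>M$ and $\tau_j=0$ if $F_j<M$. Take $\mu=\mathbf O$, let $\alpha$ put mass $2\tau_j/k$ on $o_j$ for each $j$, and set $\beta=2\mu-\alpha$. Let $\pi$ and $\pi'$ be product distributions. Then $\pi(d)+\pi'(d)=2D(\alpha,\mathbf O)$, and
$$D(\alpha,\mathbf O)=\mathbb E_j[2\tau_jF_j]=A+\mathbb E_j[(2\tau_j-1)(F_j-M)]=A+H.\qquad\square$$

**A gap problem.** For $\gamma>0$, an instance of $\mathrm{GapClique}(\gamma)$ is a graph $J$ whose vertices, called *labels*, are partitioned into nonempty classes $Q_1,\dots,Q_k$ with $k\ge1/\gamma$. A *transversal* consists of one label from each class. In a yes-instance, some transversal is a clique. In a no-instance, every transversal spans at most $\gamma\binom k2$ edges. Two labels *conflict* if they are in different classes and are not adjacent.

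**Lemma 4 (Dinur [17], Manurangsi [18]).** *Under Assumption 1, $\mathrm{GapClique}(\gamma)$ has no polynomial-time algorithm for any fixed $\gamma\in(0,1)$.*

*Proof.* By [17], a 3SAT formula with $m$ clauses reduces in polynomial time to one with $v\le m\operatorname{polylog}m$ variables, each occurring a bounded number of times. Satisfiable formulas stay satisfiable. Otherwise, every assignment violates a constant fraction of the new clauses.

For such a formula, the graph of [18] has $k=\binom v\ell$ classes, one for each set of $\ell$ variables, consisting of the assignments to that set. A satisfying assignment yields a transversal clique. The soundness theorem of [18] provides a constant $\delta>0$ with the following property. If $v^{3/4}/\delta\le\ell\le v/2$, then in the unsatisfiable case every $k$-vertex subgraph has density at most $2^{-\delta\ell^4/v^3}$.

Take $\ell=\lceil Cv^{3/4}\rceil$ for a large constant $C=C(\gamma)$, and solve formulas with boundedly many variables directly. The graph is built in time $2^{m^{3/4}\operatorname{polylog}m}$, and every polynomial in this quantity is $2^{O(m^{4/5})}$. □

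**MaxSum for node stops.** The following baseline is essentially known [7, 8]. We include the adaptation to budgets for comparison.

**Theorem 1 (MaxSum, node stops).** *For every fixed $\varepsilon>0$, MaxSum with node stops has a polynomial-time $(2+\varepsilon)$-approximation. Under Assumption 1, it has no polynomial-time $(2-\varepsilon)$-approximation.*

*Proof.* Use exhaustive search if $k$ is below a constant depending on $\varepsilon$. Otherwise use Lemma 3 with $\sigma=0$, followed by Lemma 2.

For the lower bound, take an instance of $\mathrm{GapClique}(\gamma)$. The nodes of $G$ are the labels and $p_1,\dots,p_k$. Edges of length 1 join conflicting labels, and join $p_i$ to each label of $Q_i$. Edges of length $1+\gamma$ join $p_i$ to all other nodes. All budgets are 1, so agent $i$ ends in $Q_i\cup\{p_i\}$.

A transversal clique has pairwise distances at least 2, so a yes-instance has $\mathrm{OPT}\ge2(1-\gamma)$. In any configuration, two agents are within distance $1+\gamma$ unless they occupy labels adjacent in $J$, in which case they are within $2+\gamma$. So a no-instance has $\mathrm{OPT}\le1+2\gamma$. Choose $\gamma$ small. □

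## 3. Spreading with Arbitrary Stops

With arbitrary stops, an agent that cannot reach a target can still get closer to it by its full budget. This creates a tradeoff. If budgets are small, the starting positions retain much of the spread of $\mathbf O$. If budgets are large, the agents recover much of that spread by walking towards a few guessed points of $\mathbf O$.

These moves define a plan $\sigma$, to which we give weight $\frac13$. The remaining weight goes to the plan that Lemma 3 computes in response to $\sigma$.

Fix $\varepsilon\in(0,1]$, and let $N=\lceil6400/\varepsilon\rceil$ and $\eta=400/N\le\varepsilon/16$. To *walk towards* $z$ means to follow a fixed shortest path to $z$ until arriving or exhausting the budget.

A *list* is a sequence $Z=(z_0,z_1,\dots,z_N)$ of points of $X$. It defines a plan $\sigma^Z$ as follows.

- If agent $j$ can reach at least $5N/8$ of the entries $z_1,\dots,z_N$, it goes to a uniformly random one of these reachable entries.
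- Otherwise, it stays at $p_j$ with probability $\frac23$ and walks towards $z_0$ with probability $\frac13$.

> **Algorithm 1** MaxSum (arbitrary stops)
>
> **Input:** An instance $\langle G,k,(p_i),(b_i)\rangle$.
> **Output:** A configuration of value at least $\mathrm{OPT}/(\frac95+\varepsilon)$.
>
> 1. Compute the sets $X_i$ of Lemma 1. If $k\le N$, return a best configuration in $X_1\times\dots\times X_k$.
> 2. Record the plan given by Lemma 3 for $\sigma=0$.
> 3. For each sequence of $N$ lists $Z_1,\dots,Z_N$:
>    - set $\sigma=\frac1N\sum_r\sigma^{Z_r}$;
>    - compute $\mu$ from $\sigma$ by Lemma 3;
>    - record the plan $\frac23\mu+\frac13\sigma$.
> 4. Choose a recorded plan $\nu$ maximizing $D(\nu,\nu)$, and return its rounding by Lemma 2.

**Theorem 2 (MaxSum, $(\frac95+\varepsilon)$-apx).** *For every fixed $\varepsilon\in(0,1]$, Algorithm 1 is a deterministic polynomial-time $(\frac95+\varepsilon)$-approximation for MaxSum with arbitrary stops.*

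We first analyze an idealized plan that has access to all of $\mathbf O$ (Lemma 5). We then show that some sequence of lists does almost as well (Lemma 6).

**Definition 3 (Admissible plans).** *Let $q_j$ be the fraction of indices $l$ for which agent $j$ can reach $o_l$. Consider two rules for agent $j$.*

- *Approach: With probability $\frac23$, stay at $p_j$. With probability $\frac13$, walk towards $o_l$ for a uniformly random $l$.*
- *Join: Go to $o_l$, where $l$ is uniform among the indices for which $o_l$ is reachable.*

*A plan is admissible if each agent $j$ follows a mixture of the two rules, using Approach only if $q_j\le\frac23$ and Join only if $q_j\ge\frac35$.*

**Lemma 5.** *If $H\le A/9$, every admissible plan $\sigma$ satisfies*
$$4D(\sigma,\mathbf O)+D(\sigma,\sigma)\ \ge\ 3A-2H .$$

*Proof.* To the random end position $s$ of agent $j$ we attach a random *anchor* $a$. Under Approach, the anchor is $o_j$ if the agent stays, and $o_l$ if it walks towards $o_l$. Under Join, the anchor is independent of $s$: it is $o_j$ with probability $\frac23$, and $o_l$ for a uniform $l$ otherwise.

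Under both rules, the anchor has distribution $\frac23o_j+\frac13\mathbf O$. Hence, for a uniformly random agent, $s$ has distribution $\sigma$ and $a$ has distribution $\mathbf O$. For an independent $s'\sim\sigma$ we have $d(s',s)\ge d(s',a)-d(s,a)$. Taking expectations gives $D(\sigma,\sigma)\ge D(\sigma,\mathbf O)-\mathbb E\,d(s,a)$, and so
$$4D(\sigma,\mathbf O)+D(\sigma,\sigma)\ \ge\ \mathbb E\,[\,5f(s)-d(s,a)\,].$$
We show that, for every agent $j$ and every rule it may use,
$$\mathbb E\,[\,5f(s)-d(s,a)\,]\ \ge\ \tfrac53A+\tfrac43F_j-2(F_j-M)^+-2L.\tag{2}$$
The average of the right-hand side over $j$ is $3A-2U-2L$, which proves the lemma.

*Approach.* Write $b=b_j$ and $t_l=d(p_j,o_l)$, so that $\mathbb E_lt_l=f(p_j)$. If the agent stays, then $5f(s)-d(s,a)\ge5f(p_j)-b$. If it walks towards $o_l$, it ends at distance $(t_l-b)^+$ from $o_l$. This is the step that needs arbitrary stops. By (1), in this case
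$$5f(s)-d(s,a)\ge5F_l-6(t_l-b)^+ .$$
Since $(t_l-b)^+=t_l-b+(b-t_l)^+$, the left-hand side of (2) is at least
$$\tfrac23\big(5f(p_j)-b\big)+\tfrac13\big(5A-6\,\mathbb E_l(t_l-b)^+\big)
=\tfrac53A+\tfrac43\big(f(p_j)+b\big)-2\,\mathbb E_l(b-t_l)^+.\tag{3}$$

The last term accounts for unused energy. Put $\xi=f(p_j)+b-F_j$, which is nonnegative by (1). Also by (1), $t_l\ge F_l-f(p_j)$. Therefore
$$b-t_l\ \le\ \xi+F_j-F_l\ \le\ \xi+(F_j-M)^++(M-F_l)^+ .$$
The left-hand side is positive for at most a fraction $q_j\le\frac23$ of the indices. Thus
$$\mathbb E_l(b-t_l)^+\le\tfrac23\xi+(F_j-M)^++L .$$
Substitute this bound and $f(p_j)+b=F_j+\xi$ into (3). The terms in $\xi$ cancel, and (2) follows.

*Join.* Given $s$, inequality (1) bounds the expected distance to the anchor by
$$\tfrac23\big(f(s)+F_j\big)+\tfrac13f(s)=f(s)+\tfrac23F_j .$$
The position $s$ is a sample of $\mathbf O$ conditioned on an event of probability $q_j\ge\frac35$. Hence $\mathbb Ef(s)\ge M-L/q_j\ge M-\frac53L$. So the left-hand side of (2) is at least $4M-\frac{20}3L-\frac23F_j$.

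Subtract the right-hand side of (2) and use $F_j-(F_j-M)^+\le M$. The difference is at least
$$2M-\tfrac{14}3L-\tfrac53A\ =\ \tfrac13A-2U-\tfrac83L\ \ge\ \tfrac13A-\tfrac83H\ \ge\ 0.\qquad\square$$

**Lemma 6.** *If $H\le A/9$, some plan $\sigma$ formed in Step 3 satisfies*
$$4D(\sigma,\mathbf O)+D(\sigma,\sigma)\ \ge\ 3A-2H-9\eta A .$$

*Proof.* Draw all entries of all lists independently from $\mathbf O$, and let $\bar\sigma=\mathbb E\,\sigma^Z$ be the expected plan of one list.

Fix an agent $j$ and condition on which of the entries $z_1,\dots,z_N$ it can reach. Each reachable entry is then distributed as in Join, while $z_0$ still has distribution $\mathbf O$. So $\bar\sigma_j$ follows Join with probability $\theta_j=\Pr[\mathrm{Bin}(N,q_j)\ge5N/8]$, and Approach otherwise.

Both $\frac35$ and $\frac23$ differ from $\frac58$ by at least $\frac1{40}$. By Chebyshev's inequality, $\theta_j\le400/N=\eta$ if $q_j<\frac35$, and $1-\theta_j\le\eta$ if $q_j>\frac23$. Hence there is an admissible plan $\sigma^*$ with $\bar\sigma\ge(1-\eta)\sigma^*$ pointwise.

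Distinct lists are independent, and distances are nonnegative. For $\sigma=\frac1N\sum_r\sigma^{Z_r}$ we therefore have
$$\mathbb E\,D(\sigma,\mathbf O)\ge(1-\eta)D(\sigma^*,\mathbf O),\qquad
\mathbb E\,D(\sigma,\sigma)\ge\big(1-\tfrac1N\big)D(\bar\sigma,\bar\sigma)\ge(1-\eta)^3D(\sigma^*,\sigma^*).$$
By Lemma 5, the expectation of $4D(\sigma,\mathbf O)+D(\sigma,\sigma)$ is at least $(1-3\eta)(3A-2H)\ge 3A-2H-9\eta A$. Some outcome attains at least the expectation, and Step 3 enumerates all outcomes. □

*Proof (Theorem 2).* Step 3 has $|X|^{N(N+1)}$ iterations, so the running time is polynomial for fixed $\varepsilon$. If $k\le N$, the claim follows from Lemma 1. Let $k>N$.

If $H>A/9$, the plan of Step 2 has $D(\mu,\mu)\ge\frac12(A+H)\ge\frac59A$. Otherwise take $\sigma$ from Lemma 6, and let $\nu=\frac23\mu+\frac13\sigma$ be the corresponding recorded plan. By Lemmas 3 and 6,
$$\begin{aligned}
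9D(\nu,\nu)&=4\big(D(\mu,\mu)+D(\mu,\sigma)\big)+D(\sigma,\sigma)\\
&\ge2A+2H+4D(\mathbf O,\sigma)+D(\sigma,\sigma)\\
&\ge5A-9\eta A .
\end{aligned}$$
In both cases, the plan chosen in Step 4 has $D(\nu,\nu)\ge(\frac59-\eta)A$. Lemmas 1 and 2 each retain a fraction of at least $1-\eta$. The output thus has value at least $(\frac59-3\eta)\mathrm{OPT}$. Since $\eta\le\varepsilon/16$, this is at least $\mathrm{OPT}/(\frac95+\varepsilon)$. □

## 4. A Matching Lower Bound

We now show that the constant of Theorem 2 cannot be improved.

**Theorem 3.** *Under Assumption 1, MaxSum with arbitrary stops has no polynomial-time $(\frac95-\varepsilon)$-approximation for any fixed $\varepsilon>0$. This remains true if all edges have unit length and all budgets are equal.*

As in Theorem 1, we want to connect positions with conflicting labels by short paths. The difficulty is that each new path offers new places to stop, and these need short connections of their own. We therefore give every point a *height* and let new paths run downwards, so that the process ends after a constant number of rounds. Lemma 7 describes where agents can go, and Lemma 8 shows that the added paths keep the labels of a clique far apart.

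**Reduction.** Fix an integer $n\ge2$, and let $J$ with classes $Q_1,\dots,Q_k$ be an instance of $\mathrm{GapClique}(1/n)$. Every node $v$ receives a height $h(v)$. *The length of every edge is the difference between the heights of its endpoints.*

*Trees and links.* For each label $a$ we grow a rooted tree $T_a$, starting from a root of height $3n$. A child is always one unit lower than its parent. Put
$$t(m)=\max\{n+1,\ 2m-3n\}.$$
For $m=3n,3n-1,\dots,n+1$, perform the following round.

1. If $m>n+1$, give every tree node of height $m$ a new child, called its *plain child*.
2. For every unordered pair of nodes $x\in T_a$ and $y\in T_{a'}$ of height $m$, where $a$ and $a'$ conflict, build a *link of level $m$* as follows. Attach below $x$ a chain of new nodes of $T_a$ with heights $m-1,\dots,t(m)$, and call its end $\bar x$. If $t(m)=m$, the chain is empty and $\bar x=x$. Define $\bar y$ in the same way. Join both $\bar x$ and $\bar y$ to a new *link node* of height $\frac34(m-n)$.

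We call $x$ and $y$ the *tops* of the two chains. Link nodes belong to no tree. One checks that $0<\frac34(m-n)<t(m)\le m$. Tree nodes created in round $m$ have height below $m$, so all tree nodes of height $m$ exist when that round starts.

*Remaining nodes and agents.* The *stem* of $T_a$ is the path that follows plain children from the root down to height $n+1$. For each $i$, add a node $p_i$ of height $n$, and join it to the lowest stem node of $T_a$ for every $a\in Q_i$. Add a node $z$ of height 0, and join it to all nodes $p_i$, all link nodes and all tree nodes of height $n+1$. Agent $i$ starts at $p_i$ with budget $2n$.

*Size.* Let $K_m$ be the number of tree nodes of height at least $m$. There are at most $\binom{K_m}2$ links of level at least $m$, and each contributes at most two tree nodes of height $m-1$. Hence $K_{m-1}\le2K_m+K_m^2$. As $K_{3n}=|V(J)|$ and $n$ is constant, the construction has polynomial size.

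Extend $h$ linearly along edges. Then $|h(x)-h(y)|\le d(x,y)$ for all points. Every node other than $z$ has a lower neighbor, so
$$d(x,z)=h(x)\quad\text{for every point }x.\tag{4}$$
Let $x$ and $y$ be nodes of trees with conflicting labels, and let $m=\min\{h(x),h(y)\}$. From the higher node, descend along plain children to height $m$, and then cross a link. This shows that
$$d(x,y)\le h(x)+h(y)-\tfrac32(m-n).\tag{5}$$

Let $R_i$ be the tree formed by $p_i$, the trees $T_a$ with $a\in Q_i$, and the edges joining $p_i$ to their stems.

**Lemma 7.** *Every node $v$ outside $R_i$ has $d(p_i,v)\ge n+h(v)$. Every point that agent $i$ can reach has height at most $n+1$ or lies in a tree $T_a$ with $a\in Q_i$.*

*Proof.* No chain node is an ancestor of a stem node, or a stem node itself. So the path in $R_i$ from $p_i$ to the end $\bar x$ of a chain of level $m$ passes through its top $x$. Its length is therefore at least
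$$(m-n)+(m-t(m)).\tag{6}$$

Consider a shortest path from $p_i$ that visits a node outside $R_i$, and let $v$ be the first such node. If $v=z$, the length up to $v$ is at least $n=n+h(v)$. Otherwise $v$ is a link node of some level $m$. By (6), the length up to $v$ is then at least $2m-n-h(v)$. This is at least $n+h(v)$, because $h(v)\le m-n$.

Height changes by at most the distance travelled. So every later point $w$ of the path also has $d(p_i,w)\ge n+h(w)$. This proves the first claim, and shows that such a point is reachable only if $h(w)\le n$.

Any other reachable point lies in $R_i$, or inside an edge that the agent enters directly from a path in $R_i$. The edges at $p_i$ and the edges from $R_i$ to $z$ have height at most $n+1$ throughout. So does an edge from $\bar x$ to a link node if $t(m)=n+1$. If instead $t(m)=2m-3n$, then (6) equals $2n$, and the agent has no energy left to enter that edge. □

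**Lemma 8.** *If $a$ and $a'$ lie in different classes and are adjacent in $J$, the roots of $T_a$ and $T_{a'}$ are at distance at least $6n$.*

*Proof.* Take a shortest path between the roots. If it visits $z$, its length is at least $6n$ by (4). Suppose it visits some $p_i$. Both roots are at distance at least $2n$ from $p_i$. One of them lies outside $R_i$ and is at distance at least $4n$ by Lemma 7. Again the length is at least $6n$.

Otherwise the path moves between trees through distinct link nodes $v_1,\dots,v_r$. No link joins $T_a$ to $T_{a'}$, so $r\ge2$. Between $v_s$ and $v_{s+1}$, the path connects the ends of two chains within one tree. Let $P_s\le3n$ be the greatest height on this part. We claim that
$$P_s\ge h(v_s)+h(v_{s+1}).\tag{7}$$

Call the two chains $C$ and $C'$, with levels $m\ge m'$. The part contains the end of $C$, so $P_s\ge t(m)\ge2m-3n$.

It also contains the top of $C'$. This is clear if $C'$ is empty. Otherwise, observe that the end of $C$ and all its ancestors belong to $C$ or have height at least $m$. None of them is the first node of $C'$, which has height $m'-1$. The path must therefore leave the subtree of that node, and it can only do so through the top of $C'$. Thus $P_s\ge m'$.

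Together these bounds give
$$h(v_s)+h(v_{s+1})=\tfrac34(m+m'-2n)\le\tfrac34\Big(\frac{P_s+3n}2+P_s-2n\Big)=P_s-\frac{3n-P_s}8\le P_s,$$
which is (7). Adding up the changes of height, the path has length at least
$$\big(3n-h(v_1)\big)+\sum_{s=1}^{r-1}\big(2P_s-h(v_s)-h(v_{s+1})\big)+\big(3n-h(v_r)\big).$$
By (7) and $r\ge2$, the middle sum is at least $h(v_1)+h(v_r)$. □

*Proof (Theorem 3).*

$\Rightarrow$ Suppose $J$ has a transversal clique $a_1,\dots,a_k$. Agent $i$ climbs the stem of $T_{a_i}$ to its root, which costs exactly $2n$. By Lemma 8 and $k\ge n$,
$$\mathrm{OPT}\ge6n\big(1-\tfrac1k\big)\ge6n-6 .$$

$\Leftarrow$ Suppose $J$ is a no-instance, and let $\mathbf C$ be feasible. We give each agent a label $a_i\in Q_i$ and an integer $\lambda_i\in[0,2n]$. If $h(c_i)\le n+1$, choose $a_i$ arbitrarily and set $\lambda_i=0$. Otherwise, by Lemma 7, $c_i$ lies in a tree $T_{a_i}$ with $a_i\in Q_i$. Set $\lambda_i=\lfloor h(c_i)\rfloor-n$. Then $c_i$ is within distance 1 of a node of $T_{a_i}$ of height $n+\lambda_i$.

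If $a_i$ and $a_j$ conflict, then
$$d(c_i,c_j)\le2n+2+\lambda_i+\lambda_j-\tfrac32\min\{\lambda_i,\lambda_j\}.\tag{8}$$
This follows from (4) when the minimum is zero, and from (5) otherwise. Inequality (8) holds trivially for $i=j$. The remaining ordered pairs have adjacent labels, so they form at most a fraction $1/n$ of all pairs. By (4), they exceed the bound (8) by at most $3n$.

Let $\theta_u$ be the fraction of agents with $\lambda_i\ge u$. Averaging over all pairs gives
$$\mathit{Avg}(\mathbf C)\le2n+5+\sum_{u=1}^{2n}\Big(2\theta_u-\tfrac32\theta_u^2\Big)\le2n+5+2n\cdot\tfrac23=\tfrac{10}3n+5 .$$

The ratio of the two bounds tends to $\frac95$ as $n$ grows. For a large enough constant $n$, a $(\frac95-\varepsilon)$-approximation would therefore decide $\mathrm{GapClique}(1/n)$, contrary to Lemma 4.

Finally, multiply all lengths and budgets by 4 and subdivide the edges into unit edges. With arbitrary stops, this only rescales the problem. □

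The last estimate is tight at $\theta_u=\frac23$, which is the weight that Algorithm 1 gives to the plan $\mu$.

**On the complexity assumption.** A sampling argument in the style of [15, 16] explains why Theorems 1 and 3 assume more than P $\ne$ NP.

**Theorem 4.** *For every fixed $\varepsilon>0$ and in both scenarios, MaxSum has a deterministic $(1+\varepsilon)$-approximation with running time $I^{O(\log I)}$, where $I$ is the input size.*

*Proof.* Apply Lemma 1 with a small $\eta=\Theta(\varepsilon)$. Let $S=k^2A$, which we may assume is positive. Choose $z\in\{o_1,\dots,o_k\}$ minimizing $R=\sum_ld(z,o_l)$. Then $S/(2k)\le R\le S/k$.

Split the agents into $\lceil1/\eta\rceil$ ordered groups using a universal hash family of polynomial size. For some member of the family, pairs within groups contribute at most $\eta S$ to $S$.

For group $r$, let $\varphi_r(x)$ be the sum of $d(x,o_l)$ over the $k_r$ agents $l$ in later groups. Draw $l$ with probability $d(z,o_l)/R$. Then
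$$\varphi_r(x)=k_r\,d(x,z)+R\cdot\mathbb E\left[\mathbf 1\{l\text{ is in a later group}\}\,\frac{d(x,o_l)-d(x,z)}{d(z,o_l)}\right].$$
The random variable lies in $[-1,1]$. By Hoeffding's inequality, some sequence of $O(\eta^{-2}\log(|X|/\eta))$ draws estimates its mean within $\eta$ for all $r$ and all $x\in X$.

Enumerate the hash function, $z$, the drawn pairs $(l,o_l)$, and a value within $\eta R$ of $R$. For the last item $O(1/\eta)$ guesses suffice, because Lemmas 2 and 3 determine $A$ within a factor 6. The correct guess gives every $\varphi_r$ within $2\eta R$ on $X$.

Now place the groups in order. Agent $j$ of group $r$ chooses $x\in X_j$ maximizing the estimate of $\varphi_r(x)$ plus the total distance from $x$ to the agents of earlier groups. Start from $\mathbf O$ and substitute these choices group by group. Each agent lowers the sum over ordered pairs in different groups by at most $8\eta R$. The final sum is thus at least $(1-\eta)S-8\eta kR\ge(1-9\eta)S$. Return the best configuration over all guesses. □

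## 5. Additive Approximation and Conclusion

Under Assumption 1, we have determined the polynomial-time approximability of average-distance spreading. The threshold is 2 for node stops and $\frac95$ for arbitrary stops.

We return to the place where [1] left room for a difference between the scenarios. In MinDiam, the agents minimize $\max_{i,j}d(c_i,c_j)$. With $b=\max_ib_i$, the starting configuration already has additive error at most $2b$. The NP-hardness result of [1] matches the constant 2 for node stops, but reaches only $\frac43$ for arbitrary stops.

**Theorem 5.** *Unless P = NP, MinDiam with arbitrary stops has no polynomial-time algorithm with additive error at most $(2-\varepsilon)b$ for any fixed $\varepsilon>0$, even with equal budgets.*

Thus the best additive constant is 2 in both scenarios. The theorem does not exclude savings that vanish as the instance grows.

Two questions seem natural. Algorithm 1 enumerates $\Theta(\varepsilon^{-2})$ points, and it would be useful to approach $\frac95$ with a running time whose exponent does not depend on $\varepsilon$. We also do not know whether the scenarios have different thresholds for the other two spreading objectives of [1], the minimum distance and the enclosing radius.

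*Proof (Theorem 5).* Fix an integer $r>1/\varepsilon$. Given a graph $J$ and an integer $k$, it is NP-hard to distinguish the case that $J$ has a clique of size $k$ from the case that all its cliques have size below $k/r$ [20]. We may assume that $k\ge2$ and that $J$ has an edge.

For each $i\le k$, build a star with center $p_i$, leaves $(i,v)$ for $v\in V(J)$, and edges of length 1. For $i\ne j$ and adjacent $u,v\in V(J)$, join $(i,u)$ to $(j,v)$ by a *long* edge of length 2. Agent $i$ starts at $p_i$ with budget 1.

$\Rightarrow$ If $v_1,\dots,v_k$ is a clique, the positions $(i,v_i)$ have diameter 2.

$\Leftarrow$ Suppose all cliques have size below $k/r$. In a feasible configuration, agent $i$ is at distance $t_i\in[0,1]$ from $p_i$ on the edge to some leaf $(i,v_i)$. Some interval of length $1/r$ contains the values $t_i$ of at least $k/r$ agents. Among these are two agents $i$ and $j$ for which $v_i$ and $v_j$ are equal or non-adjacent.

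A path between these two agents that uses at least two long edges has length at least 4. If it uses exactly one, that edge does not join $(i,v_i)$ to $(j,v_j)$. By symmetry, assume that it leaves star $i$ at a leaf other than $(i,v_i)$. The path then has length at least
$$(t_i+1)+2+(1-t_j)\ \ge\ 4-\tfrac1r\ >\ 4-\varepsilon .$$

An algorithm with additive error $2-\varepsilon$ returns a diameter of at most $4-\varepsilon$ in the first case, so it would distinguish the two cases. □
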